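\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\rm Var}}
\def\R{{\mathbb R}}
\def\PP{{\mathcal P}}

\title{\bf On the anti-concentration function of Gaussian polynomials of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_d(y)$ be the infimum of $\P(|f-\E[f]|\ge y\sqrt{\Var(f)})$ over all non-constant polynomials $f$ of degree at most $d$ in any number of independent standard Gaussian variables. We prove that, for each fixed $y\ge2$,
$$
\lim_{d\to\infty}d^{-2}\log A_d(y)=-1\Big/\log\frac{y^2}{y^2-2}.
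$$
In this range, this gives the sharp constant in the Gaussian tail inequality of Dinur, Friedgut, Kindler and O'Donnell and of O'Donnell and Zhao. We also find the sharp constant in their Hermite tail bound for $[-1,1]$-valued functions, at variance levels up to $1/4$. For each fixed $0<y<1$, we show that $A_d(y)$ has the exact order $d^{-1/2}e^{-\kappa d}$, where $\kappa=\max_{s>0}2s/\cosh^2s\approx0.895$. Finally, $-\log A_d(y)$ is comparable to $d+d^2(y-1)^2$, uniformly in $d\ge1$ and $y\ge1$.
\end{abstract}

\noindent{\it MSC:} 60E15, 60G15, 41A17.

\noindent{\it Keywords:} Anti-concentration, Gaussian polynomial, Chebyshev polynomial, Hermite tail.

\section{Introduction}

Let $\PP_d$ be the family of random variables $f=f(X)$, where $X$ is a standard Gaussian vector in $\R^n$, $n$ is arbitrary, and $f$ is a real polynomial of degree at most $d$. The anti-concentration function of this family is
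$$
A_d(y)=\inf_{f\in\PP_d,\ \Var(f)>0}\P\left(|f-\E[f]|\ge y\sqrt{\Var(f)}\right),\qquad y>0.
$$
It is non-increasing in $d$ and in $y$.

Hollom and Portier \cite{HP} determined the corresponding function for Rademacher sums. Hu, Song and Tan \cite{HST} then considered classical parametric families. They found that the function is positive for Gaussian and exponential variables, and vanishes for Weibull and log-normal variables, among others. These four families lie on a single scale. Gaussian variables belong to $\PP_1$, exponential variables to $\PP_2$, and Weibull variables of shape $1/k$ to $\PP_{2k}$, while log-normal variables are limits of polynomials of growing degree. This leads us to ask exactly how fast anti-concentration is lost as the degree grows.

For $y\ge1$, Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO} proved a lower bound of the form $\exp(-Cy^2d^2\log d)$. It is the key step in their theorem on Fourier tails of bounded functions. O'Donnell and Zhao \cite[Theorem 3.3]{OZ} removed the logarithm:
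\begin{equation}\label{oz}
A_d(y)\ge\exp(-Cy^2d^2),\qquad d\ge1,\ y\ge1,
\end{equation}
with an unspecified absolute constant $C$. Chebyshev polynomials of one Gaussian variable show that the order $d^2$ cannot be lowered, see \cite[Section 6]{DFKO}. For fixed $y<1$, hypercontractivity gives $A_d(y)\ge e^{-(2+o(1))d}$. Integrating the inequality of Nazarov, Sodin and Volberg \cite{NSV}, recalled in (T3) below, improves the constant $2$ to about $1.79$. As far as we know, the sharp constant in the exponent has not been found for any $y$. For the small ball regime $y\to0$ we refer to \cite{CW}, and for recent sharp distribution bounds for log-concave laws to \cite{GZ,Pin}.

In Section 2, we prove that
\begin{equation}\label{limit}
\lim_{d\to\infty}\frac{\log A_d(y)}{d^2}=-\frac1{\log\big(y^2/(y^2-2)\big)},\qquad y\ge2.
\end{equation}
For odd $d$ we determine $A_d(y)$ up to a power of $d$. We also obtain the sharp form of the Hermite tail bound \cite[Corollary 3.8]{OZ} at variance levels up to $1/4$. In Section 3, we prove that for fixed $0<y<1$, $A_d(y)$ is within constant factors of $d^{-1/2}e^{-\kappa d}$ as $d\to\infty$, where
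$$
\kappa=\max_{s>0}\frac{2s}{\cosh^2s}\approx0.895.
$$
In both ranges a Chebyshev polynomial of one variable is extremal to the stated precision, so additional variables do not help. In Section 4, we show that the passage from $e^{-\kappa d}$ to $e^{-\Theta(d^2)}$ begins when $y-1$ is of order $d^{-1/2}$. For $1<y<2$ we find the order of $\log A_d(y)$, but not the sharp constant.

We write $\gamma$ for the law of $X$, $Z$ for a standard normal variable, $\Psi(a)=\P(Z>a)$, and $T_d$ for the Chebyshev polynomial. Recall that $2\Psi(a)\le e^{-a^2/2}$ for $a\ge0$, that $\Psi(a)$ is comparable to $a^{-1}e^{-a^2/2}$ for $a\ge1$, and that non-constant elements of $\PP_d$ have no atoms. The letters $c,C$ denote positive constants which may change from line to line and never depend on $n$, $d$ or $f$.

With $Y$ an independent copy of $X$, we use the rotation of Maurey and Pisier \cite{Pis},
$$
X_\theta=X\cos\theta+Y\sin\theta.
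$$
Each $X_\theta$ has law $\gamma$, and $\theta\mapsto f(X_\theta)$ is a trigonometric polynomial of degree at most $d$. The following known inequalities will be needed.

\begin{itemize}
\item[(T1)] (Hypercontractivity, see \cite{J}.) For $f\in\PP_d$, $\E[f^4]\le9^d\E[f^2]^2$. If $1<r\le p$ and $\cos^2\theta\le(r-1)/(p-1)$, then $\P(X\in B,\,X_\theta\in D)\le\gamma(B)^{1-1/p}\gamma(D)^{1/r}$.

\item[(T2)] (Bernstein, Szeg\H{o}, Markov and Remez, see \cite{BE}.) A real trigonometric polynomial $g$ of degree at most $d$ with $|g|\le M$ satisfies $(g')^2+d^2g^2\le d^2M^2$ and $|g''|\le d^2M$. Let $F$ be an algebraic polynomial of degree at most $d$. If $|F|\le M$ on $[-a,a]$, then $|F'(t)|\le M\min\{d^2/a,\ d/\sqrt{a^2-t^2}\}$ there. If $|F|\le1$ on a subset of measure $m$ of an interval $I$, then $|F|\le T_d(2|I|/m-1)$ on $I$.

\item[(T3)] (\cite[Section 2]{NSV}, for the log-concave measure $\gamma$.) For $f\in\PP_d$ and $\lambda\ge1$, $\P(|f|>T_d(2\lambda-1))\le\P(|f|>1)^\lambda$.

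\item[(T4)] (Borell \cite{Bo}.) For $0\le\theta\le\pi/2$, half-spaces maximize $\P(X\in D,\,X_\theta\in D)$ among sets $D$ of given Gaussian measure.

\item[(T5)] (Geometric Brascamp--Lieb inequality, see \cite{Ba}.) Let $e_i=(\cos\theta_i,\sin\theta_i)^T$. If $c_i>0$ and $\sum_ic_ie_ie_i^T=I_2$, then $\P(X_{\theta_i}\in D\text{ for all }i)\le\gamma(D)^{\sum_ic_i}=\gamma(D)^2$.
\end{itemize}

\section{Two or more standard deviations}

In this section, we prove (\ref{limit}). For $h\in L^2(\gamma)$, let $h=\sum_kh_k$ be its decomposition into Wiener chaoses, and let $W_d(h)=\sum_{k>d}\E[h_k^2]$ be its Hermite tail.

\begin{thm}\label{main}
Let $0<v\le1/4$ and $\ell=\log\frac1{1-2v}$. There are $c,C,d_0$, depending only on $v$, such that the following hold for $d\ge d_0$.
\begin{itemize}
\item[(i)] Every $f\in\PP_d$ with $\Var(f)\ge v$ satisfies $\P(|f|>1)\ge c\,d^{-5}e^{-d^2/\ell}$.
\item[(ii)] Every measurable $h:\R^n\to[-1,1]$ with $\Var(h)\ge v$ satisfies $W_d(h)\ge c\,d^{-9}e^{-d^2/\ell}$.
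\item[(iii)] If $d$ is odd, there are odd functions $f$ and $h$ of one variable, as in (i) and (ii), for which $\P(|f|>1)$ and $W_d(h)$ are at most $C\,d^{-1}e^{-d^2/\ell}$.
\end{itemize}
In particular, if $y\ge2$ and $\ell=\log\frac{y^2}{y^2-2}$, then
$$
c\,d^{-5}e^{-d^2/\ell}\le A_d(y)\le C\,d^{-1}e^{-d^2/\ell}\qquad\text{for odd }d\ge d_0,
$$
and (\ref{limit}) holds.
\end{thm}

The proof compares $f$ with $\sin(\sigma Z)$ by means of two inequalities. One bounds $\E|\nabla f|^2+\sigma^2\Var(f)$, and the other bounds $2\Var(f)-\E|\nabla f|^2$. Both are equalities for the sine, and the gradient cancels when they are added.

\subsection{A gradient bound}

The first lemma is a sharpened form of the decoupling step in \cite{OZ}.

\begin{lem}\label{grad}
Let $f\in\PP_d$, $\varepsilon=\P(|f|>1)$, $a>0$ and $0<\eta\le1$. Then the set
$$
B_{a,\eta}=\left\{x:\ a^2|\nabla f(x)|^2+d^2f(x)^2>d^2(1+\eta)^2\right\}
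$$
satisfies $\gamma(B_{a,\eta})\le\pi d\varepsilon/(2\sqrt\eta\,\Psi(a))$.
\end{lem}

\begin{pf}
Let $g(\theta)=f(X_\theta)$ and $M=\max|g|$. Since $|g''|\le d^2M$, we have $|g|\ge M(1-\eta/2)$ within distance $\sqrt\eta/d$ of a maximum point of $|g|$. Thus $M>1+\eta$ forces $|g|>1$ on an arc of length $2\sqrt\eta/d$. The expected measure of $\{\theta\in[0,2\pi]:|g(\theta)|>1\}$ is $2\pi\varepsilon$, so
$$
\P(M>1+\eta)\le\pi d\varepsilon/\sqrt\eta.
$$
Given $X$, the derivative $g'(0)=\langle\nabla f(X),Y\rangle$ satisfies $|g'(0)|\ge a|\nabla f(X)|$ with probability at least $2\Psi(a)$. If this happens and $X\in B_{a,\eta}$, then $M>1+\eta$ by (T2). Hence $2\Psi(a)\gamma(B_{a,\eta})\le\P(M>1+\eta)$.
\end{pf}

\subsection{An extremal property of the sine}

Let $He_k$ be the monic Hermite polynomials. For a function $F$ of one variable, put $b_k(F)=\E[F(Z)He_k(Z)]$. For odd $k$,
$$
b_k(\sin(\omega\,\cdot))=(-1)^{(k-1)/2}\omega^ke^{-\omega^2/2}.
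$$
Given $\sigma>0$, let $\beta_k=b_k(\sin(\sigma\,\cdot))$. We write $\sum'$ for a sum over the odd integers $\ge3$, and define
$$
\Lambda_\tau(F)=\beta_1b_1(F)-\tau\sideset{}{'}\sum_k\frac{k-2}{k!}\beta_kb_k(F),\qquad\tau\in\{0,2\}.
$$
These linear functionals are bounded on Gaussian $L^2$, uniformly for $\sigma\le1$, because $\sum_kk^2\beta_k^2/k!\le\sum_kk^2/k!$. The next lemma uses the interpolation method of M.~Riesz and Civin \cite{Ci}.

\begin{lem}\label{sine}
Let $\sigma^2\le0.35$. Let $G$ be a finite real combination of sines and cosines with frequencies in $[0,\sigma]$, and assume that $|G|\le1$ on $\R$. Then $\Lambda_\tau(G)\le\Lambda_\tau(\sin(\sigma\,\cdot))$ for $\tau\in\{0,2\}$.
\end{lem}

\begin{pf}
Replacing $G$ by its odd part, we may assume that it is a combination of sines. Put $z=\sigma^2$ and
$$
q(x)=\sideset{}{'}\sum_k\frac{k-2}{k!}x^k=\frac{x^3}6+\frac{x^5}{40}+\cdots.
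$$
For $0\le u\le1$ we have $\Lambda_\tau(\sin(\sigma u\,\cdot))=ze^{-z/2}m(u)$, where
$$
m(u)=e^{-zu^2/2}\left(u-\frac\tau zq(zu)\right)=u+\sideset{}{'}\sum_r\alpha_ru^r.
$$
The Taylor coefficients of $m$ are dominated in absolute value by those of $e^{zu^2/2}(u+2q(zu)/z)$. Differentiating the latter function at $u=1$, we get
\begin{equation}\label{coef}
1+\sideset{}{'}\sum_rr|\alpha_r|\le e^{z/2}\big(1+z+2q(z)+2q'(z)\big)\le1.2\,(1.35+0.02+0.14)<2.
\end{equation}

Let $\lambda_j=(j+\frac12)\pi$ for $j\ge0$. The functions $\sqrt2\sin(\lambda_ju)$ form an orthonormal basis of $L^2[0,1]$. For odd $r$ this gives
$$
u^r=\sum_{j\ge0}(-1)^jc_{j,r}\sin(\lambda_ju),\qquad c_{j,r}=2\int_0^1(1-s)^r\cos(\lambda_js)\,ds.
$$
Integration by parts shows that
$$
c_{j,r}=\frac{2r}{\lambda_j}\int_0^1(1-s)^{r-1}\sin(\lambda_js)\,ds\ge0,
$$
since $(1-s)^{r-1}$ is non-negative and non-increasing. In particular $c_{j,1}=2/\lambda_j^2$. For $r\ge3$, a second integration by parts gives
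$$
c_{j,r}=\frac{2r-r(r-1)c_{j,r-2}}{\lambda_j^2}\le r\,c_{j,1}.
$$
So $m(u)=\sum_j(-1)^jc_j\sin(\lambda_ju)$ on $[0,1]$, with absolute and uniform convergence, and by (\ref{coef}),
$$
c_j=c_{j,1}+\sideset{}{'}\sum_r\alpha_rc_{j,r}\ge c_{j,1}\Big(1-\sideset{}{'}\sum_rr|\alpha_r|\Big)\ge0.
$$
By linearity,
$$
\Lambda_\tau(G)=ze^{-z/2}\sum_jc_j(-1)^jG(\lambda_j/\sigma)\le ze^{-z/2}\sum_jc_j,
$$
with equality for $G(t)=\sin(\sigma t)$.
\end{pf}

\subsection{The variance bound}

Put $V(\sigma)=\Var(\sin(\sigma Z))=(1-e^{-2\sigma^2})/2$. We first record a consequence of (T3). Suppose that $f\in\PP_d$, $0<\sigma\le1$ and $\varepsilon=\P(|f|>1)\le e^{-d^2/(2\sigma^2)}$. Since $T_d(1+2u)\le e^{2d\sqrt u}$ for $u\ge0$, we have
$$
\P(|f|>e^t)\le\varepsilon^{1+t^2/(4d^2)}\le\varepsilon e^{-t^2/8},\qquad t\ge0.
$$
Therefore
\begin{equation}\label{fourth}
\E[f^4;\,|f|>1]\le C\varepsilon.
\end{equation}

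\begin{pro}\label{var}
Let $\sigma_0>0$. There are $C,d_0$, depending only on $\sigma_0$, such that for $\sigma_0\le\sigma\le\sqrt{0.35}$, $d\ge d_0$ and $f\in\PP_d$,
$$
\P(|f|>1)\le d^{-5}e^{-d^2/(2\sigma^2)}\quad\Longrightarrow\quad\Var(f)\le V(\sigma)+Cd^{-2}.
$$
\end{pro}

\begin{pf}
Put $a=d/\sigma$.

{\it Step 1.} Take $\eta=d^{-2}$. Lemma \ref{grad} gives $\gamma(B_{a,\eta})\le Cd^{-2}$ and $\gamma(B_{a/2,\eta})\le Ce^{-3a^2/8}$. Let $H=|\nabla f|^2+\sigma^2f^2$. Then $H\le\sigma^2(1+\eta)^2$ off $B_{a,\eta}$, and $H\le16\sigma^2$ off $B_{a/2,\eta}$. As $H$ is a sum of squares of elements of $\PP_d$, (T1) and Minkowski's inequality give $\|H\|_2\le3^d\E[H]$. Hence
$$
\E[H]\le\sigma^2(1+\eta)^2+16\sigma^2\gamma(B_{a,\eta})+3^d\gamma(B_{a/2,\eta})^{1/2}\E[H].
$$
For large $d$ it follows that
\begin{equation}\label{first}
\E|\nabla f|^2+\sigma^2\Var(f)\le\sigma^2+Cd^{-2}.
\end{equation}

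{\it Step 2.} After a rotation we may assume that $\E[\nabla f]$ is a non-negative multiple of the first coordinate vector. Let $F(t)$ be the average of $f$ over the other coordinates, the first being fixed at $t$. This is a polynomial of degree at most $d$. By Jensen's inequality and (\ref{fourth}), $\E[F(Z)^4]\le C$ and
$$
\int_{-a}^a(|F(t)|-1)_+\,dt\le\sqrt{2\pi}\,e^{a^2/2}\,\E[(|f|-1)_+]\le Cd^{-5}.
$$
Let $\xi=(\max_{[-a,a]}|F|-1)_+$. By Markov's inequality in (T2), the integrand is at least $\xi/2$ on an interval of length $a\xi/(2d^2(1+\xi))$. Thus $\xi^2/(1+\xi)\le Cd^{-4}$, and so $\xi\le Cd^{-2}$.

The function $G(t)=F(a\sin(t/a))/(1+\xi)$ satisfies the assumptions of Lemma \ref{sine}. On $[-a/2,a/2]$ we have $|F'|\le C$ by (T2), and $|t-a\sin(t/a)|\le|t|^3/(6a^2)$. So $|F(t)-G(t)|\le Cd^{-2}(1+|t|^3)$ there. By the Cauchy--Schwarz inequality, the event $|Z|>a/2$ contributes at most $C\Psi(a/2)^{1/2}$ to $\E[(F(Z)-G(Z))^2]$. Hence $\|F(Z)-G(Z)\|_2\le Cd^{-2}$.

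Write $b_k=b_k(F)$ and $Q=\sum'_k(k-2)\beta_k^2/k!$. Lemma \ref{sine} with $\tau=0$ now gives $0\le b_1\le\beta_1+Cd^{-2}$. Using also the case $\tau=2$, we obtain
\begin{equation}\label{lin}
b_1^2\le\beta_1b_1+Cd^{-2},\qquad\Lambda_2(F)\le\beta_1^2-2Q+Cd^{-2}.
\end{equation}

{\it Step 3.} The chaos components of $f$ satisfy $\E[f_k^2]\ge b_k^2/k!$. For $k=1$ equality holds, by our choice of coordinates. Since $\E|\nabla f|^2=\sum_kk\,\E[f_k^2]$ and $b_k^2\ge2\beta_kb_k-\beta_k^2$, (\ref{lin}) yields
\begin{align*}
2\Var(f)-\E|\nabla f|^2&=\sum_{k\ge1}(2-k)\E[f_k^2]\le b_1^2-\sideset{}{'}\sum_k\frac{k-2}{k!}b_k^2\\
&\le\Lambda_2(F)+Q+Cd^{-2}\le\beta_1^2-Q+Cd^{-2}.
\end{align*}
The same expansion for $\sin(\sigma Z)$ reads
$$
\beta_1^2-Q=2V(\sigma)-\sigma^2\E[\cos^2(\sigma Z)]=(2+\sigma^2)V(\sigma)-\sigma^2.
$$
Adding (\ref{first}), we get $(2+\sigma^2)\Var(f)\le(2+\sigma^2)V(\sigma)+Cd^{-2}$.
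\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Let $\sigma_v=\sqrt{\ell/2}$. Then $V(\sigma_v)=v$, $V'(\sigma_v)>0$ and $\sigma_v^2\le\frac12\log2<0.35$. Put $\sigma_\pm=\sigma_v\pm Kd^{-2}$, where $K$ is a large constant depending on $v$. Note that $d^2/(2\sigma_\pm^2)=d^2/\ell+O(1)$.

(i) If $K$, and then $d$, is large enough, we have $V(\sigma_-)+Cd^{-2}<v$. Proposition \ref{var} then shows that $\P(|f|>1)>d^{-5}e^{-d^2/(2\sigma_-^2)}$.

(ii) Suppose that $W_d(h)\le d^{-9}e^{-d^2/(2\sigma_-^2)}$, and let $f=(1+d^{-2})^{-1}\sum_{k\le d}h_k$. Chebyshev's inequality gives $\P(|f|>1)\le d^4W_d(h)$, while $\Var(f)\ge v-Cd^{-2}$. For large $K$ this contradicts Proposition \ref{var}.

(iii) Let $a=d/\sigma_+$ and $f(t)=T_d(t/a)$. For $|t|\le a$ we have $f(t)=\pm\sin(d\arcsin(t/a))$ and $|d\arcsin(t/a)-\sigma_+t|\le\sigma_+|t|^3/a^2$. Hence, for large $K$,
$$
\E[f(Z)^2;\,|Z|\le a]\ge V(\sigma_+)-Cd^{-2}\ge v.
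$$
Both $f$ and its truncation $h=\max(-1,\min(f,1))$ are odd, so their variances are at least $v$. Moreover $\P(|f|>1)=2\Psi(a)\le Cd^{-1}e^{-d^2/\ell}$, and $W_d(h)\le\E[(f-h)^2]\le C\Psi(a)$ by (\ref{fourth}).

Finally, take $v=y^{-2}$. The lower bound for $A_d(y)$ is (i) applied to $(f-\E[f])/(y\sqrt{\Var(f)})$, and the upper bound follows from (iii). Monotonicity in $d$ gives (\ref{limit}).
\end{pf}

\section{Less than one standard deviation}

In this section, we find the exact order of $A_d(y)$ for $y<1$. The maximum defining $\kappa$ is attained at the positive root $s_*\approx0.772$ of $2s\tanh s=1$. The function $\psi(s)=\kappa\cosh^2s-2s$ has a double zero at $s_*$, and $\psi''\ge2\kappa$. Thus
\begin{equation}\label{psi}
\psi(s)\ge\kappa(s-s_*)^2.
\end{equation}

\begin{thm}\label{small}
For $0<y<1$ there are $c,C,d_0$, depending only on $y$, such that
$$
c\,d^{-1/2}e^{-\kappa d}\le A_d(y)\le C\,d^{-1/2}e^{-\kappa d},\qquad d\ge d_0.
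$$
The upper bound also holds for $y=1$.
\end{thm}

For the lower bound we show that $f(X_\theta)$ can be large only if the set of angles at which it leaves $[-1,1]$ does not fit into a short arc, and that this is unlikely.

\subsection{The exceptional set on a circle}

Fix a non-constant $f\in\PP_d$, and put $\varepsilon=\P(|f|>1)$, $g(\theta)=f(X_\theta)$ and
$$
D=\{x:\ |f(x)|>1\text{ or }|f(-x)|>1\},\qquad S=\{\theta\in\R/\pi\mathbb Z:\ X_\theta\in D\}.
$$
The random set $S$ is well defined because $D=-D$. Also $0<\gamma(D)\le2\varepsilon$. For $s>0$, define $\alpha=\alpha(s)\in(0,\pi/2)$ by $\cos\alpha=1/\cosh s$. Let $\Omega_s$ be the event that $|S\setminus I|\le1/d$ for some arc $I\subset\R/\pi\mathbb Z$ of length $2\alpha$. These events increase with $s$.

\begin{lem}\label{remez}
There are absolute constants $K\ge1$ and $d_0$ such that, for $d\ge d_0$ and $0.4\le s\le2$, on $\Omega_s$ we have
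$$
\max|g|\le Ke^{ds},\qquad\int_0^{2\pi}g(\theta)^2\,d\theta\le Kd^{-1/2}e^{2ds}.
$$
\end{lem}

\begin{pf}
By translation we may take $I=[-\alpha,\alpha]$. Write $g(\theta)=p_1(\cos\theta)+p_2(\cos\theta)\sin\theta$ with polynomials $p_1,p_2$ of degree at most $d$, and let $\rho=\cos\alpha$. For $\theta\in[\alpha,\pi-\alpha]$ outside a set of measure $2/d$, both $|g(\theta)|$ and $|g(-\theta)|$ are at most $1$. So $|p_1|$ and $|p_2|\sin\alpha$ are at most $1$ on a subset of $[-\rho,\rho]$ of measure at least $2\rho-2/d$.

Let $\rho\le w\le1$. By the Remez inequality on $[-\rho,w]$ and on $[-w,\rho]$, these two functions are bounded on $[-w,w]$ by $T_d(x)$, where
$$
x=\frac{w+1/d}{\rho-1/d}\le w\cosh s+\frac Cd.
$$
By concavity, $\operatorname{arcosh}x\le s+(x-\cosh s)/\sinh s\le s-(1-w)+C/d$. Since $T_d(x)\le e^{d\operatorname{arcosh}x}$, the choice $w=\max(|\cos\theta|,\rho)$ gives
$$
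|g(\theta)|\le C\exp\big(ds-d\,(1-\max(|\cos\theta|,\rho))\big).
$$
Both claims follow, because $\rho\le1/\cosh0.4<1$.
\end{pf}

\begin{lem}\label{arc}
Suppose that $\gamma(D)=\Psi(a)$ with $a>0$. For $0.4\le s\le0.8$,
$$
\P(\Omega_s^c)\le Cd^2a^{-4}e^{-\frac12a^2\cosh^2s}+Cd^3\gamma(D)^2,
$$
where $C$ is an absolute constant.
\end{lem}

\begin{pf}
Here $\cosh^2s<2$, so $2\alpha<\pi/2$. Call a triple of points of $\R/\pi\mathbb Z$ {\it spread} if it cuts this circle into arcs of length at most $\pi/2$. Let $N_2$ be the measure of the set of pairs in $S^2$ at distance greater than $2\alpha$. Let $N_3$ be the measure of the set of spread triples in $S^3$. We claim that
\begin{equation}\label{count}
N_2+dN_3\ge\frac1{4d^2}\qquad\text{on }\Omega_s^c.
\end{equation}
On this event $|S|>1/d$. Fix $\theta_0\in S$ and identify the circle with $[\theta_0-\pi/2,\theta_0+\pi/2]$. Choose $\theta_-<\theta_+$ so that $S$ has measure exactly $1/(2d)$ to the left of $\theta_-$, and the same to the right of $\theta_+$. As $\Omega_s$ fails, $\theta_+-\theta_->2\alpha$.

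Consider $\theta,\theta'\in S$ with $\theta\le\theta_-$ and $\theta'\ge\theta_+$. Such pairs have measure $1/(4d^2)$. If $\theta'-\theta\le\pi/2$, the pair is counted in $N_2$. Otherwise $\theta<\theta_0<\theta'$, and the triple $(\theta,\theta_0,\theta')$ is spread. Averaging over $\theta_0\in S$ gives $N_2+N_3/|S|\ge1/(4d^2)$, which proves (\ref{count}).

For a spread triple $(\theta_j)$, the origin lies in the convex hull of the points $(\cos2\theta_j,\sin2\theta_j)$, say with weights $w_j$. Then $\sum_j2w_je_je_j^T=I_2$ in the notation of (T5). Hence $\E[N_3]\le\pi^3\gamma(D)^2$.

For $2\alpha\le\phi\le\pi/2$, put $b=a/\cos(\phi/2)$, and let $Z'$ be an independent copy of $Z$. By (T4),
$$
\P(X\in D,\,X_\phi\in D)\le\P\big(Z>b+|Z'|\tan(\phi/2)\big)\le\frac{e^{-b^2/2}}{\pi b^2\tan(\phi/2)}.
$$
In the last step we bounded the density of $(Z,Z')$ at $(x,x')$ by $(2\pi)^{-1}e^{-b^2/2-b(x-b)}$. The derivative of $b^2/2$ with respect to $\phi$ is $\frac12b^2\tan(\phi/2)$, and $\tan\alpha=\sinh s$. Therefore
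$$
\E[N_2]=2\pi\int_{2\alpha}^{\pi/2}\P(X\in D,\,X_\phi\in D)\,d\phi\le\frac{4e^{-\frac12a^2\cosh^2s}}{a^4\sinh^2s}.
$$
The lemma follows from (\ref{count}) by taking expectations.
\end{pf}

\subsection{The second moment carried by the tail}

\begin{pro}\label{tail}
There are absolute constants $C,d_0$ such that, if $d\ge d_0$, $f\in\PP_d$ is non-constant and $\varepsilon=\P(|f|>1)\le\frac12\Psi(\sqrt{2\kappa d})$, then
$$
\E[f^2;\,|f|>1]\le C\sqrt d\,e^{\kappa d}\varepsilon+(9e^{-4})^d\,\E[f^2]^2.
$$
\end{pro}

\begin{pf}
Let $a_0=\sqrt{2\kappa d}$ and write $\gamma(D)=\Psi(a)=\mu\Psi(a_0)$. Then $a\ge a_0$ and
$$
\mu\le1,\qquad\mu\le C\sqrt d\,e^{\kappa d}\varepsilon,\qquad\varepsilon\le\gamma(D)\le\mu e^{-\kappa d},\qquad\frac{a_0}ae^{-(a^2-a_0^2)/2}\le C\mu.
$$
Since $1\le\cosh^2s\le\cosh^20.8<2$ for $0.4\le s\le0.8$, Lemma \ref{arc} gives
\begin{equation}\label{omega}
\P(\Omega_s^c)\le C\mu\,e^{-\kappa d\cosh^2s},\qquad0.4\le s\le0.8.
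\end{equation}
Put $s_k=0.4(1+k/d)$, so that $s_d=0.8$ and $s_{4d}=2$. We split the values of $|f|$ into three ranges.

{\it The range $1<|f|\le Ke^{0.8d}$.} Its contribution is $\E[U]$, where
$$
U=\frac1{2\pi}\int_0^{2\pi}g(\theta)^2\,1_{\{1<|g(\theta)|\le Ke^{0.8d}\}}\,d\theta.
$$
By Lemma \ref{remez}, $\E[U;\Omega_{s_0}]\le K^2e^{0.8d}\varepsilon\le C\mu$, as $\kappa>0.8$. The same lemma gives $U\le Cd^{-1/2}e^{2ds_k}$ on $\Omega_{s_{k+1}}\setminus\Omega_{s_k}$. Off $\Omega_{s_d}$ we use the trivial bound $U\le K^2e^{2ds_d}$. By (\ref{omega}) and (\ref{psi}),
$$
\E[U]\le C\mu\Big(1+d^{-1/2}\sum_{k=0}^{d-1}e^{-d\psi(s_k)}+e^{-d\psi(s_d)}\Big)\le C\mu.
$$

{\it The range $Ke^{0.8d}<|f|\le Ke^{2d}$.} For $0.8\le s\le2$, let $D_s=\{x:|f(x)|>Ke^{ds}\}$ and $p=1+(r-1)\cosh^2s$. Since $\psi$ is positive on $[0.8,2]$, we can fix an absolute constant $r>1$ such that $\kappa p/r-2s\ge c>0$ on this interval. If $X\in D_s$, then $\Omega_s$ fails by Lemma \ref{remez}, and in particular $|S\cap(\alpha,\pi-\alpha)|>1/d$. By (T1),
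$$
\gamma(D_s)\le d\int_\alpha^{\pi-\alpha}\P(X\in D_s,\,X_\theta\in D)\,d\theta\le\pi d\,\gamma(D_s)^{1-1/p}\gamma(D)^{1/r}.
$$
Thus $\gamma(D_s)\le(\pi d)^p\gamma(D)^{p/r}\le\mu(\pi d)^Ce^{-2ds-cd}$. This range therefore contributes at most
$$
\sum_{k=d}^{4d-1}K^2e^{2ds_{k+1}}\gamma(D_{s_k})\le C\mu.
$$

{\it The range $|f|>Ke^{2d}$.} By (T1), it contributes at most $e^{-4d}\E[f^4]\le(9e^{-4})^d\E[f^2]^2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{small}]
Normalize $f$ so that $\E[f]=0$ and $\E[f^2]=y^{-2}$, and let $\varepsilon=\P(|f|>1)$. If $\varepsilon>\frac12\Psi(\sqrt{2\kappa d})$, the lower bound holds. Otherwise Proposition \ref{tail} gives
$$
y^{-2}-1\le C\sqrt d\,e^{\kappa d}\varepsilon+(9e^{-4})^dy^{-4},
$$
and the lower bound follows for large $d$.

For the upper bound, let $m$ be the largest odd integer not exceeding $d$. Take $f=T_m(Z/a)$, where $a^2/2=\kappa m-L$ and $L\ge0$ is a constant. Then $\E[f]=0$. We substitute $Z=a\cosh s$ and use $T_m(\cosh s)\ge e^{ms}/2$. For large $m$ this gives
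$$
\E[f^2]\ge c\,a\int_{|s-s_*|\le m^{-1/2}}e^{-m\psi(s)+L\cosh^2s}\,ds\ge c\,e^L,
$$
with $c$ absolute. Choose $L$ so that $ce^L\ge y^{-2}$. Then $A_d(y)\le\P(|f|\ge1)=2\Psi(a)\le Cd^{-1/2}e^{-\kappa d}$. This argument also applies to $y=1$.
\end{pf}

\section{The transition at one standard deviation}

In this section, we connect the two regimes.

\begin{thm}\label{trans}
There are absolute constants $c,C,d_0$ such that the following hold.
\begin{itemize}
\item[(i)] For all $d\ge1$ and $y\ge1$,
$$
c\big(d+d^2(y-1)^2\big)\le-\log A_d(y)\le C\big(d+d^2(y-1)^2\big).
$$
\item[(ii)] For $d\ge d_0$ and $1\le y\le1+1/(400\sqrt d)$,
$$
c\,d^{-1}e^{-\kappa d}\le A_d(y)\le C\,d^{-1/2}e^{-\kappa d}.
$$
\end{itemize}
\end{thm}

\begin{pf}
{\it Lower bounds for $A_d(y)$.} Let $f\in\PP_d$ satisfy $\E[f]=0$ and $\E[f^2]=y^{-2}\le1$. Put $\varepsilon=\P(|f|>1)$ and $R=\E[(f^2-1)_+]$. We first show that, for every $a>0$,
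\begin{equation}\label{gap}
\varepsilon\le\frac{\Psi(a)}{2000d^2}\quad\Longrightarrow\quad2(y-1)+2R\ge\min\left\{\frac18,\ \frac a{100d}\right\}.
\end{equation}
Let $\delta=\E|f^2-1|=1-y^{-2}+2R\le2(y-1)+2R$. We may assume that $\delta\le1/8$. Since $|f-\operatorname{sgn}f|\le|f^2-1|$, we have $|\E[\operatorname{sgn}f]|\le\delta$. Also $\P(|f|<1/2)\le4\delta/3$. So each of the events $f\ge1/2$ and $f\le-1/2$ has probability at least $1/4$.

Let $\chi$ be the truncation of $f$ to $[-1/2,1/2]$. The vectors $X_\theta$ and $dX_\theta/d\theta$ are independent and standard Gaussian. Integrating the derivative of $\chi(X_\theta)$ over $[0,\pi/2]$, we get
$$
\frac18\le\E|\chi(X)-\chi(Y)|\le2\,\E\big[|\nabla f|;\ |f|<1/2\big].
$$
Off $B_{a,1}$ we have $|\nabla f|\le2d/a$. Moreover $\E|\nabla f|^2\le d$, and $d\,\gamma(B_{a,1})\le\pi/4000<32^{-2}$ by Lemma \ref{grad}. Hence
$$
\frac1{16}\le\frac{2d}a\cdot\frac{4\delta}3+\frac1{32}.
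$$
This gives $\delta\ge a/(100d)$ and proves (\ref{gap}).

For (ii), we may assume that $\varepsilon\le\frac12\Psi(\sqrt{2\kappa d})$. As $2\kappa>1$, (\ref{gap}) applies with $a=\sqrt d$ for large $d$, and gives $R\ge1/(400\sqrt d)$. Proposition \ref{tail} then yields $\varepsilon\ge c\,d^{-1}e^{-\kappa d}$.

For (i), the range $y\ge41/40$ is covered by (\ref{oz}). If $y<41/40$, take $a=400d(y-1)+1$ in (\ref{gap}). Then either $\varepsilon>\Psi(a)/(2000d^2)$, or $1/(200d)\le R\le3^d\sqrt\varepsilon$, where the last inequality follows from (T1). In both cases $-\log\varepsilon\le C(d+d^2(y-1)^2)$.

{\it Upper bounds for $A_d(y)$.} Theorem \ref{small} with $y=1$ gives the upper bound in (ii). Together with $A_d(1)\le A_1(1)<1$, it also gives $A_d(y)\le e^{-cd}$ for all $d\ge1$ and $y\ge1$. It remains to prove that $A_d(y)\le e^{-cd^2(y-1)^2}$.

Let $y\ge4$, let $m$ be the largest odd integer not exceeding $d$, and put $a=my/4$. For $|t|\le1$ we have $|T_m(t/a)|=|\sin(m\arcsin(t/a))|\ge8|t|/(\pi y)$. Since $\E[Z^2;|Z|\le1]>0.19$, the variance of $T_m(Z/a)$ is at least $y^{-2}$. Thus $A_d(y)\le2\Psi(a)\le e^{-m^2y^2/32}$, which suffices.

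Let $1\le y\le4$ and $w=1-y^{-2}$, which is comparable to $y-1$. The Jackson kernel (see \cite[Chapter 7]{DL}) provides an even trigonometric polynomial $J\ge0$ of degree at most $d$ with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi|\theta|J(\theta)\,d\theta\le C/d$. Its convolution with $\operatorname{sgn}(\sin\theta)$ is bounded by $1$ and lies within $C/d$ of $\operatorname{sgn}(\sin\theta)$ in $L^1[-\pi,\pi]$. It involves only the terms $\sin j\theta$ with $j$ odd, so it equals $F(\sin\theta)$ for an odd polynomial $F$ of degree at most $d$. Substituting $Z=a\sin\theta$, we find an absolute constant $C_0$ such that
$$
\E[F(Z/a)^2]\ge1-\P(|Z|>a)-a\int_{-\pi/2}^{\pi/2}\big(1-F(\sin\theta)^2\big)\,d\theta\ge1-\frac1a-\frac{C_0a}d.
$$
If $dw^2\ge4C_0$, the choice $a=dw/(2C_0)$ makes this at least $y^{-2}$. Then $A_d(y)\le2\Psi(a)\le e^{-cd^2w^2}$. If $dw^2<4C_0$, the bound $e^{-cd}$ already suffices.
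\end{pf}

\begin{rem}\rm
The bounds on $A_d(y)$ carry over to polynomials in Rademacher variables with small influences, which is the setting of \cite{DFKO}. Let $A_d^\tau(y)$ be the anti-concentration function of the multilinear Rademacher polynomials of degree at most $d$ and variance $1$ whose influences are all at most $\tau$. The invariance principle \cite[Theorem 2.1]{MOO} bounds the Kolmogorov distance between such a polynomial and its Gaussian counterpart by $Cd\tau^{1/(8d)}$. Hence $\lim_{\tau\downarrow0}A_d^\tau(y)\ge A_d(y)$. All our upper bounds come from polynomials in the single variable $Z$. Replacing $Z$ by a normalized sum of many Rademacher variables shows that they hold for $\lim_{\tau\downarrow0}A_d^\tau(y)$ as well.
\end{rem}

\begin{rem}\rm
The formula (\ref{limit}) cannot hold for all $y>\sqrt2$. Indeed, its right-hand side tends to $0$ as $y\downarrow\sqrt2$, which is incompatible with Theorem \ref{trans}(i). We do not know the smallest $y$ for which it is valid.
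\end{rem}

\end{document}
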